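# Circuits that Compute Marginals: A Short Proof by Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Vergari and Van den Broeck state that a probabilistic circuit structure which computes marginals under every parameterization is smooth and decomposable. We give a short proof by sampling from the circuit and counting the values drawn for one variable. The input distributions are arbitrary and fixed, and only the sum weights vary. We assume that every variable has at least two values, and we exclude one degenerate pattern: two factors of a product that fix a shared variable to the same value. The statement is false without these provisos. When all variables are continuous, a single choice of positive weights already forces both properties.

## 1. Introduction

A probabilistic circuit (PC) builds a distribution from simpler ones using sums and products. If the circuit is *smooth* and *decomposable*, any marginal can be obtained by integrating its input units and making one feedforward pass. Theorem 19 of Choi et al. (2020) is the converse: a structure on which this pass is correct for all parameters has both properties.

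The converse is the harder direction because correctness is assumed only at the root. An error made at a non-smooth sum can cancel one made at a non-decomposable product. The earlier proofs known to us expand the circuit into a polynomial, study its monomials, and transfer their properties back to the graph (Martens and Medabalimi, 2014; Choi et al., 2020).

We instead run the circuit as a sampler. An unconstrained circuit may draw no value for a variable, or several. If the circuit computes marginals, then by inclusion–exclusion *one of these two accidents has probability zero exactly when the other does*. One direction of this equivalence gives decomposability, and the other gives smoothness.

This note makes two contributions. First, it proves the theorem in this way for discrete, continuous and mixed domains, with possibly multivariate and unnormalized inputs. We require that variables have at least two values and that the circuit has no *frozen overlap*, such as the product of an indicator with itself. Neither requirement can be dropped. Second, it shows that for continuous variables one parameterization with positive weights is enough.

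Section 2 fixes the definitions. Section 3 states and proves the theorem. Section 4 treats fixed weights and discusses earlier work.

## 2. Probabilistic Circuits and Marginal Queries

### 2.1 Structure and Parameters

Let $\mathbf X$ be a finite set of random variables. Each $X\in\mathbf X$ has a domain $\mathsf{val}(X)\subseteq\mathbb R$ with at least two values, where categories are numbered arbitrarily. Integrals use counting measure for discrete variables and Lebesgue measure for continuous ones. An *interval* is a nonempty intersection of a real interval with $\mathsf{val}(X)$.

**Definition 1 (Probabilistic circuit)** A circuit structure $\mathcal G$ is a finite rooted DAG of input, product and sum units. Each unit $n$ has a scope $\phi(n)\subseteq\mathbf X$. The scope of a sum or product is the union of the scopes of its inputs, and the root has scope $\mathbf X$. In a PC $\mathcal C$ with this structure:

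- an input unit computes a nonnegative function of its scope, with finite positive integral;¹
- a product unit multiplies its inputs;
- a sum unit $n$ adds its inputs $c$ with weights $\theta_{n,c}\ge 0$.

The weights are *normalized* if they add up to one at every sum unit.

A marginal query assigns values to some of the variables, possibly none, and integrates each remaining variable over an interval.

**Definition 2 (Computing marginals)** In the *feedforward pass* for a query, each input unit answers the query restricted to its own scope, and the sums and products combine these numbers as usual. A PC *computes marginals* if, for every query, the pass returns the true answer for the function computed at the root.

¹ Inputs that are integrable only on bounded boxes can also be handled. Restrict the domains to a bounded box so large that every input has positive mass, every variable keeps two values, and no overlap becomes frozen (Definition 5).

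### 2.2 Structural Properties

**Definition 3 (Decomposability and smoothness)** An *overlap on $X$* is a pair of inputs of one product unit whose scopes both contain $X$. A circuit is *decomposable* if it has no overlap. It is *smooth* if every input of every sum unit has the same scope as that sum unit.

The easy direction is standard (Darwiche, 2003; Peharz et al., 2015).

**Proposition 4** *A smooth and decomposable PC computes marginals.*

**Proof** By induction, each unit correctly answers the query restricted to its scope. At a smooth sum, all inputs integrate the same variables, so linearity applies. At a decomposable product, the inputs have disjoint scopes, so the integral factorizes by Tonelli's theorem. ∎

The converse has an exception, which comes from idempotent inputs.

**Example 1 (A repeated indicator)** Let $X$ be Boolean, let $g$ and $h$ be distributions over $Y$, and let

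$$\mathcal C=[X{=}1]\cdot\big(\theta_1\,[X{=}1]\,g(Y)+\theta_2\,h(Y)\big).$$

On every query the indicator outputs $0$ or $1$, and so equals its own square. Hence $\mathcal C$ gives the same outputs as the smooth and decomposable circuit $[X{=}1]\cdot(\theta_1 g(Y)+\theta_2 h(Y))$. It therefore computes marginals for all $\theta_1,\theta_2,g,h$, although it is neither smooth nor decomposable.

**Definition 5 (Frozen overlap)** An overlap $c,c'$ on $X$ is *frozen* if there is one value $x$ such that every input unit at or below $c$ or $c'$ with $X$ in its scope puts all of its mass on $X=x$.

An overlap on a continuous variable is never frozen. Neither is an overlap on a discrete variable if one of the input units involved gives positive mass to two of its values.

## 3. Necessity of Smoothness and Decomposability

**Theorem 6** *Fix a circuit structure $\mathcal G$, over variables with at least two values each, and fix its input distributions. Assume that no overlap is frozen. If the resulting PC computes marginals for every choice of positive normalized weights, then $\mathcal G$ is decomposable and smooth.*

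Choi et al. (2020, Theorem 19) assume correctness for all weights and all input parameters, which implies our correctness hypothesis. They do not state the proviso on frozen overlaps. However, they allow indicator inputs and treat supports as part of the structure, so Example 1 shows that it is needed. It excludes no structure for which their conclusion is true, because a frozen overlap already violates decomposability. If parameters are allowed to change supports freely, the proviso disappears, since we may choose inputs that fix no variable.²

² The two-value assumption is also needed. If $\mathsf{val}(X)=\{1\}$, the non-smooth circuit $\theta_1[X{=}1]g(Y)+\theta_2h(Y)$ computes marginals.

### 3.1 Sampling from an Unconstrained Circuit

Fix a variable $X$, and call a unit an *$X$-unit* if its scope contains $X$. Let $\mathcal C_n(I)$ be the feedforward value of unit $n$ when $X$ is integrated over the interval $I$ and all other variables over their whole domains. Put $Z_n=\mathcal C_n(\mathsf{val}(X))$. We drop the subscript at the root. Every sum unit will have at least one positive weight, so every $Z_n$ is positive.

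A *cut* is a partition of $\mathsf{val}(X)$ into two intervals $A=\{x\le q\}$ and $B=\{x>q\}$. Since integrals are additive, a PC that computes marginals satisfies

$$\mathcal C(A)+\mathcal C(B)=Z\qquad\text{for every cut }(A,B).\tag{1}$$

To sample, we *call* the root, and each unit responds to a call as follows.

- A sum unit $n$ calls one input $c$, chosen with probability $\theta_{n,c}Z_c/Z_n$.
- A product unit calls all of its inputs.
- An input $X$-unit draws a value of $X$ from its normalized marginal. Other input units do nothing.

Every call uses fresh randomness, even when the same unit is called twice. Let $S_n$ be the set of values drawn during a call to $n$, and let $S$ be this set for the root.

**Example 2 (Too many values, or too few)** Let $f,g,h$ be Gaussian densities. For the non-decomposable circuit $f(X)\,g(X)$, the set $S$ almost surely has two elements. For the non-smooth circuit $\frac12f(X)+\frac12h(Y)$, it is empty with probability $\frac12$.

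**Proposition 7** *If (1) holds, then $|S|\ge1$ almost surely if and only if $|S|\le 1$ almost surely.*

**Proof** For every unit $n$ and interval $I$,

$$\Pr(S_n\subseteq I)=\mathcal C_n(I)/Z_n.\tag{2}$$

This follows by induction. It holds by definition at input units, by independence at products, and by conditioning on the chosen input at sums.

So (1) says that $\Pr(S\subseteq A)+\Pr(S\subseteq B)=1$. When the probabilities of two events add up to one, they are as likely to both occur as to both fail. Here this reads

$$\Pr(S=\emptyset)=\Pr(S\text{ meets both }A\text{ and }B).\tag{3}$$

Suppose $|S|\le1$ almost surely. A cut exists because $X$ has two values, and for this cut the right side of (3) is zero. Hence $|S|\ge 1$ almost surely.

Conversely, suppose the left side is zero. Then, almost surely, none of the countably many cuts with rational $q$ separates two points of $S$. Hence $|S|\le 1$ almost surely. ∎

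### 3.2 Proof of Theorem 6

Equation (1) holds for all positive normalized weights. Both of its sides are polynomials in the weights, so by continuity it also holds for normalized weights that include zeros. We apply Proposition 7 once in each direction.

**Decomposability.** Suppose a product unit $n$ has an overlap $c,c'$ on $X$. Let every sum $X$-unit divide its weight equally among those of its inputs that are $X$-units, and give the other sums uniform weights. Now every $X$-unit that is called either draws a value or calls another $X$-unit. So $|S|\ge1$, and Proposition 7 gives $|S|\le1$ almost surely.

Take any input $X$-units $L$ at or below $c$ and $L'$ at or below $c'$. A path from the root to an $X$-unit contains only $X$-units, so all of its weights are positive. With positive probability, then, the sampler calls $n$, and this call reaches $L$ through $c$ and $L'$ through $c'$.

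Given the choices at the sums, the two values drawn at $L$ and $L'$ are independent samples from their marginals. They are almost surely equal, because $|S|\le 1$. Independent variables that are almost surely equal are constant, since their common distribution function satisfies $F=F^2$. Thus $L$ and $L'$ put all their mass on the same value of $X$. This holds for every such pair $L,L'$, so the overlap is frozen, a contradiction.

**Smoothness.** Suppose a sum $X$-unit $n$ has an input $c$ that is not an $X$-unit. Give all sums uniform weights. By decomposability, a call to any unit directly calls at most one $X$-unit. So $|S|\le1$, and Proposition 7 gives $|S|\ge1$ almost surely.

With positive probability, the sampler follows a fixed path from the root to $n$ and then calls $c$. Every call that branches off this path does so at a product whose input on the path is an $X$-unit. By decomposability, such a call goes to a unit without $X$ in its scope. As $c$ is not an $X$-unit either, no value is drawn. Thus $S=\emptyset$ with positive probability, a contradiction. ∎

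## 4. Fixed Weights and Beyond

### 4.1 A Single Parameterization

For discrete variables, Theorem 6 fails if correctness is assumed for only one choice of weights.

**Example 3 (Errors that cancel)** Poon and Domingos (2011) observe that the Boolean circuit

$$\tfrac12\,[Y{=}1]\,[X{=}0]\,[X{=}1]+\tfrac12\,[Y{=}1]$$

computes marginals. It is neither smooth nor decomposable, and its overlap is not frozen. Equation (3) displays the cancellation: $S$ equals $\{0,1\}$ or $\emptyset$, each with probability $\frac12$.

For continuous variables this cancellation is impossible.

**Corollary 8** *A PC over continuous variables with positive weights computes marginals if and only if it is smooth and decomposable.*

**Proof** One direction is Proposition 4. For the other, fix $X$ and keep the given weights. By (2), we have $\Pr(S=\emptyset)\le\mathcal C(I)/Z$ for every interval $I$. The right side is the integral of a density over $I$, so it tends to zero as $I$ shrinks to a point. Hence $|S|\ge1$ almost surely.

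The zero weights in Section 3.2 served only to secure this fact. The rest of that section works for any positive weights, and no overlap on a continuous variable is frozen. ∎

### 4.2 Earlier Work

Poon and Domingos (2011) study circuits over indicators. They note that non-smooth sums undercount and that inconsistent products overcount, and they sketch a necessity proof under the stronger assumption that *every sub-circuit* computes marginals. Equation (3) expresses the balance between those two errors when only the root is assumed correct. Example 1 extends their observation that the product of an indicator with itself is consistent but not decomposable.

The closest earlier theorem is due to Martens and Medabalimi (2014). They fix the weights and let univariate input functions vary arbitrarily, whereas we fix the inputs and vary the weights. They obtain smoothness and decomposability by first characterizing their condition as set-multilinearity of the output polynomial. Our two-value assumption corresponds to their notion of a non-trivial variable.

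Choi et al. (2020) state the theorem for general PCs. They unroll the circuit into a possibly exponential sum of products and prove two propositions that carry decomposability and smoothness back to the original graph. They then compare two pairs of expanded integrals and assert that these differ for general parameters. That last step is where frozen overlaps must be excluded. Section 3 replaces this whole argument and uses none of its intermediate results. Their Theorem 33, on MAP queries, is a separate statement that we do not treat.

The ingredients of our proof are known. Top-down sampling and local renormalization of weights are standard for smooth and decomposable circuits (Martens and Medabalimi, 2014; Peharz et al., 2015). Choi and Darwiche (2017, Lemma 2) show that every complete subcircuit of such a circuit mentions each variable exactly once. For a nonempty random set $S$, the map $I\mapsto\Pr(S\subseteq I)$ is a belief function, and it is classical that additivity corresponds to $S$ being a singleton (Dempster, 1967; Shafer, 1976). Our contribution is to run the sampler on an unconstrained circuit and derive both structural properties from (3). We know of no earlier proof along these lines.
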